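# An Order-Optimal Method for Infection-Rate Estimation on Singular Networks Using Modulated Curing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance observers with history stacks can estimate the time-varying infection rates of a networked epidemic if the stored samples are rich enough. When the adjacency matrix is singular, however, the disturbance gain is singular at every state, and the controller has to make the samples informative. We determine how well this can be done. We assume a known adjacency matrix without zero columns, exact incidence data, and a curing law that cancels the current incidence and adds baseline rates from an interval of half-width $\omega$. Let $\alpha$ be the largest ratio of size to rank among sets of columns. In continuous time, for infection rates drifting at root-mean-square (RMS) speed at most $\nu$, the minimax RMS error lies between $\sqrt{\alpha-1}\,\nu/\omega$ and $\sqrt{\alpha}\,\nu/\omega$. With sampling period $h$ and an additional fluctuation of RMS size at most $\eta$, it equals
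$$\max\left\{\sqrt\alpha\,\nu/\omega,\ \ \sqrt\alpha\,\eta,\ \ \alpha^{3/4}\sqrt{\eta\nu/\omega},\ \ \alpha h\nu\right\}$$
up to absolute constants, whatever the size and weights of the singular network. The lower bounds hold for all deterministic feedback strategies of this form. The upper bounds are attained by periodic curing schedules, built from a Forster scaling and, in discrete time, a Kadison–Singer partition. Constant baseline rates give an infinite worst-case error.

## I. Introduction

An unknown input can be estimated only through the gain by which it enters the system. Classical tracking bounds therefore assume an excitation condition on that gain [1]. Concurrent learning (CL) replaces persistent excitation (PE) by a rank condition on a stack of recorded samples [2]. Zhang, Liu, Liu, Qiu and Buss [3] extended CL from constant parameters to time-varying disturbances. They bound the ultimate estimation error under spectral conditions on the stack. Their main application is the susceptible-infected-susceptible (SIS) model. There the disturbance is the vector of rates at which the nodes infect their neighbors, and its gain is $(I-\mathrm{diag}(x))W\mathrm{diag}(x)$, with state $x$ and adjacency matrix $W$.

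In [3], the loss of PE is attributed to states in which an infection probability is zero or one. There is a second cause, which no state avoids: $W$ itself may be singular. This happens as soon as two leaves share a neighbor. Every sample then misses some directions of the disturbance, and a stack recovers them only if the ratios $x_i/x_j$ move. The curing rates can move these ratios, but at a limited speed, and the infection rates drift in the meantime. This raises the question of this paper. *How accurately can the infection rates of a singular network be tracked when the curing schedule and the observer are designed together?*

To our knowledge, this question has not been studied. The identification results of [4] concern constant rates attached to the receiving node, so the problem separates by node. The tracking bounds of [1], [3], [5] take the excitation as given. Recovering a static vector through diagonal masks is familiar in optics [6] and has been analyzed for random masks [7], without drift or a limit on the speed of the mask.

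Our contribution has two parts. Both assume exact data and the compensation law of Sec. II-A.

- Firstly, we show that one combinatorial quantity, the density $\alpha$ of the network, determines the continuous-time minimax RMS error within a factor $\min\{\sqrt2,\sqrt{\alpha/(\alpha-1)}\}$. We also describe how precision can be divided among the nodes.
- Secondly, we determine the discrete-time minimax RMS error up to absolute constants, jointly in the network, the drift, the fluctuation, the curing range and the sampling period. For ultimate bounds, the criterion of [3], the same law holds up to the square root of a logarithm. This factor cannot be removed.

The proofs use several known tools. The density comes from the matroid covering theorem of Edmonds [8]. The rescaling of the columns is due to Barthe [9] and Forster [10]. The grouping of the nodes rests on the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [11], in a form studied in [12]. The schedules use Hadamard and frequency multiplexing. The lower bounds combine the usual indistinguishability argument [13] with Kato's transport of a moving subspace [14].

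Section II formulates the problem, and Sec. III gives the observers and the main theorems. Section IV treats star networks and delayed compensation, and Sec. V concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $M^+$ is the pseudo-inverse. The node set is $\mathcal V=\{1,\dots,n\}$. We write $\beta(\mathcal F)=\sum_{i\in\mathcal F}\beta_i$ and $\Delta f(k)=f(k+1)-f(k)$. The RMS value and the ultimate bound of a sequence are
$$[f]_2=\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}\|f(k)\|^2\Big)^{1/2},\qquad [f]_\infty=\limsup_{k\to\infty}\|f(k)\|.$$
In continuous time, $[f]_2$ is defined by time averages.

## II. Preliminaries

This section states the estimation problem, explains why constant curing fails, and gives examples.

### A. Problem Formulation

We consider the SIS model of [3],
$$\dot x=L(x)d-\mathrm{diag}(x)\,\delta,\qquad L(x)=(I-\mathrm{diag}(x))\,W\,\mathrm{diag}(x),\tag{1}$$
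with $x(0)\in(0,1)^n$. The infection rates $d(t)\ge0$ are unknown, and the curing rates $\delta(t)$ are the input. Throughout, $W$ is known, entrywise nonnegative and singular. It has no zero column, since such a column would remove a rate from the model.

As in [3], the state and its derivative are available. Hence so is the *incidence* $y=L(x)d$. The curing rates are
$$\delta_i=\bar\delta_i(t)+y_i/x_i,\qquad\text{so that}\qquad \dot x_i=-\bar\delta_i(t)\,x_i .\tag{2}$$
This is the compensation law of [3] with exact cancellation and with baseline rates $\bar\delta_i$ that may vary. We require
$$|\bar\delta_i-\delta_0|\le\omega\quad\text{for all }i\text{ and all times},\tag{3}$$
where $\delta_0>\omega>0$ are given. Thus the curing rates are nonnegative and the epidemic dies out exponentially.

In discrete time, the model is $x(k+1)=x(k)+hy(k)-h\,\mathrm{diag}(x(k))\delta(k)$ with $y(k)=L(x(k))d(k)$. We use
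$$\delta_i(k)=\frac{1-e^{-h\bar\delta_i(k)}}{h}+\frac{y_i(k)}{x_i(k)},\qquad\text{so that}\qquad x_i(k+1)=e^{-h\bar\delta_i(k)}x_i(k).\tag{4}$$
Both (2) and (4) use the current incidence. Section IV-B removes this idealization in discrete time for small signals.

A *strategy* is a deterministic causal rule that maps the data $(x,y)$ to baseline rates satisfying (3) and to an estimate $\hat d$. It may depend on all parameters of the problem. In continuous time, the closed loop must have a unique solution, with measurable $\bar\delta$ and $\hat d$. The estimation error is $\tilde d=d-\hat d$.

Fix $\nu>0$ and $\eta\ge0$. We study the following minimax errors, where the infimum is over all strategies.

- In continuous time, $E_c=\inf\sup_d[\tilde d]_2$. The supremum is over locally absolutely continuous $d\ge0$ with $[\dot d]_2\le\nu$.
- In discrete time, $E_q=\inf\sup_d[\tilde d]_q$ for $q\in\{2,\infty\}$. The supremum is over $d\ge0$ that split into a trend and a fluctuation,
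$$d=s+v,\qquad [\Delta s/h]_q\le\nu,\qquad [v]_q\le\eta .\tag{5}$$

For an invertible $W$, these errors would all be zero.

### B. The Loss of Excitation on Singular Networks

For $\mathcal F\subseteq\mathcal V$, let $r(\mathcal F)$ be the rank of the columns of $W$ indexed by $\mathcal F$. The *density* of the network is
$$\alpha=\max_{\mathcal F\ne\emptyset}\frac{|\mathcal F|}{r(\mathcal F)}>1.\tag{6}$$
By [8], $\lceil\alpha\rceil$ is the least number of linearly independent sets that cover the columns.

A sample says nothing about the component of $d$ in $\mathrm{diag}(x)^{-1}\ker W$. Distinct constant baseline rates can turn this subspace, but never enough for tracking.

**Proposition 1.** *If $\bar\delta$ in (2) or (4) is a fixed constant vector, then every observer has an infinite worst-case error in each of the problems above.*

*Proof:* See Appendix B.

Our schedules make the state oscillate around multiples of a positive vector $\bar x$, called the *profile*. Let $\bar P$ be the orthogonal projection onto the row space of $W\mathrm{diag}(\bar x)$, and let $D$ be the diagonal part of $\bar P$. Suppose that $x=\kappa(I+\Theta)\bar x$ with a known scalar $\kappa>0$ and a known diagonal matrix $\Theta$. Then the observer can compute the normalized sample
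$$z=\kappa^{-1}\big(W\mathrm{diag}(\bar x)\big)^+(I-\mathrm{diag}(x))^{-1}y=\bar P(I+\Theta)\,d .\tag{7}$$

### C. Examples of Singular Networks

*1) Hubs:* If $l$ leaves share a neighbor, their columns are parallel, so $\alpha\ge l$. For a star with $l\ge2$ leaves, $\alpha=l$.

*2) Forests and generic weights:* Let $\mathcal N(\mathcal F)$ be the set of nodes that $\mathcal F$ can infect. On an undirected forest, every minor of $W$ has at most one nonzero term. With generic weights on any graph, the terms of a minor do not cancel. In both cases König's theorem gives $r(\mathcal F)=\min_{\mathcal F'\subseteq\mathcal F}(|\mathcal F\setminus\mathcal F'|+|\mathcal N(\mathcal F')|)$. Hence $\alpha=\max_{\mathcal F\neq\emptyset}|\mathcal F|/|\mathcal N(\mathcal F)|$.

*3) Two-population networks:* A bipartite network with sides of sizes $n_1>n_2$ has $\alpha\ge n_1/n_2$. If it is complete with equal weights, then $\alpha=n_1$.

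## III. Main Results

Subsections A and B give the schedules, the observers and the matching lower bounds. Subsection C supplies the profile and the groups that they use. Every schedule begins by steering the ratios $x_i/x_j$ to their starting values. Under (3) this takes finite time and does not affect $[\tilde d]_q$, so we reset the clock afterwards.

### A. Disturbance Observer in Continuous Time

Take $\sigma_1,\dots,\sigma_m\in\{\pm1\}^n$ with $\frac1m\sum_j\sigma_j\sigma_j^\top=I$, for instance from $n$ columns of a Hadamard matrix. Put $\Sigma_j=\mathrm{diag}(\sigma_j)$. One period of the schedule consists of $m$ slots of length $2\tau$. In slot $j$, we apply $\bar\delta=\delta_0\mathbf 1-\omega\sigma_j$ during the first half and $\bar\delta=\delta_0\mathbf 1+\omega\sigma_j$ during the second.

The state is proportional to $\bar x$ at the ends of each slot. At the midpoint $t_j$, it is proportional to $(I+a\Sigma_j)\bar x$ with $a=\tanh(\omega\tau)$. At the end of a period, we compute
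$$\zeta_j=\frac{2z(t_j)-z(t_j-\tau)-z(t_j+\tau)}{2a},\qquad \hat d=D^{-1}\frac1m\sum_{j=1}^m\Sigma_j\zeta_j,\tag{8}$$
and hold $\hat d$ during the next period.

Some nodes may matter more than others. We call a positive weight vector $\beta$ *attainable* if some strategy guarantees $[\mathrm{diag}(\beta)^{1/2}\tilde d]_2\le\nu/\omega$ whenever $[\dot d]_2\le\nu$.

**Theorem 1.** *For the system (1)–(3), the following hold.*

1. *If $\beta(\mathcal F)<r(\mathcal F)$ for every nonempty $\mathcal F$, then $\beta$ is attained by (8) with a suitable profile and a small $\tau$.*
2. *If $\beta$ is attainable, then $\beta(\mathcal F)\le(1+\max_{i\in\mathcal F}\beta_i)\,r(\mathcal F)$ for every nonempty $\mathcal F$.*
3. *The minimax error satisfies*
$$\sqrt{\max\{1,\alpha-1\}}\ \frac{\nu}{\omega}\ \le\ E_c\ \le\ \sqrt{\alpha}\ \frac{\nu}{\omega}.\tag{9}$$

*Proof:* See Appendix D.

**Remark 1.** The inequalities $\beta(\mathcal F)\le r(\mathcal F)$ define the independence polytope of the column matroid of $W$. Up to the factor $1+\max_i\beta_i$, this polytope is the set of attainable precisions. The error does not vanish as $\tau\to0$, although the data are exact. Shorter slots give fresher samples, but they also reduce the amplitude $a$.

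### B. Disturbance Observer in Discrete Time

The schedule above needs at least $n$ slots per period. This is costly when a slot cannot be shorter than $h$. We therefore partition $\mathcal V$ into $m$ groups and let the nodes of a group share one waveform. Let $I_g$ be the diagonal projection onto group $g$.

Choose an integer $\ell\ge1$ and put
$$\tau=\ell h,\qquad N=2m\ell,\qquad a=\min\Big\{\frac12,\frac{\omega\tau}{2\pi}\Big\}.$$
For $g=1,\dots,m$, define
$$\theta_g=\frac{\pi(m+g-1)}N,\qquad c_g(k)=\cos\big(\theta_g(k+\tfrac12)\big),\qquad C(k)=\sum_gc_g(k)I_g .$$
The baseline rates of group $g$ are
$$\bar\delta_i(k)=\delta_0-\frac1h\ln\frac{1+ac_g(k+1)}{1+ac_g(k)}.\tag{10}$$
They keep the state on the reference trajectory $x^*(k)=\kappa_0e^{-\delta_0hk}(I+aC(k))\bar x$, so that $z(k)=\bar P(I+aC(k))d(k)$.

Block $b$ consists of the instants $bN,\dots,bN+N-1$. Its history stacks are
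$$S=\frac2N\sum_kC(k)\bar PC(k)=\sum_gI_g\bar PI_g,\qquad X_b=\frac2{aN}\sum_kC(k)z(k),\tag{11}$$
where $k$ runs over the block. The second form of $S$ follows from the orthogonality of the cosines. The observer is
$$\hat d(k)=S^{-1}X_b\qquad\text{for }k\text{ in block }b+1.\tag{12}$$

**Theorem 2.** *Suppose that the profile satisfies*
$$D\succeq\frac1{2\alpha}I,\qquad \|D^{-1}\bar P-D^{-1/2}\bar PD^{-1/2}\|\le\frac1{20},\tag{13}$$
*and that the groups satisfy*
$$\tfrac12D\preceq S\preceq\tfrac32D.\tag{14}$$
*Then the schedule (10) obeys (3). For $q\in\{2,\infty\}$ and every $d$ satisfying (5), the closed loop (4) with the observer (12) has*
$$[\tilde d]_q\le B:=12m\tau\nu+\eta+\frac{\sqrt{8\alpha}}a\Big(\tau\nu+\frac32\eta\Big).\tag{15}$$

*Proof:* See Appendix E.

Subsection C shows that (13) and (14) can always be met with $m\le C_0\alpha$, where $C_0$ is an absolute constant. With this choice, no strategy is better in RMS by more than a constant factor. Define
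$$\Psi_1=\sqrt\alpha\,\frac\nu\omega,\qquad\Psi_2=\sqrt\alpha\,\eta,\qquad\Psi_3=\alpha^{3/4}\sqrt{\frac{\eta\nu}\omega},\qquad\Psi_4=\alpha h\nu,$$
and let $\Psi=\max_i\Psi_i$.

**Theorem 3.** *Consider the closed loop (4) under the constraint (3). Let $\lambda_2=1$ and $\lambda_\infty=2\sqrt{\ln(2\Psi/(\nu h))}$. For every singular nonnegative $W$ without zero columns, all $\nu,\omega,h>0$, all $\eta\ge0$ and $q\in\{2,\infty\}$,*
$$\frac{\Psi}{30\lambda_q}\le E_q\le(24C_0+66)\,\Psi.\tag{16}$$
*The upper bound is attained by (10)–(12) with*
$$\ell=1+\Big\lfloor h^{-1}\alpha^{-1/4}\sqrt{\eta/(\nu\omega)}\Big\rfloor.\tag{17}$$

*Proof:* See Appendix F.

**Remark 2.** The term $\Psi_1$ is the continuous-time limit of Theorem 1. The term $\Psi_2$ arises because $\alpha$ nodes share one measured direction, and $\Psi_4$ because at least $\alpha$ samples are needed to separate them. The term $\Psi_3=\alpha^{1/4}\sqrt{\Psi_1\Psi_2}$ reflects a conflict between two demands. A modulation large enough to stand out from the fluctuation takes time, and the stack ages during that time. This term exceeds both $\Psi_1$ and $\Psi_2$ when their ratio lies between $\alpha^{-1/2}$ and $\alpha^{1/2}$.

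**Remark 3.** Condition (14) is the counterpart of the two-sided stack condition assumed in [3, Theorem 2]. Here the curing schedule enforces it. For $\ell=1$, the stack has depth at most $2C_0\alpha$. This order is necessary, since fewer than $\alpha$ samples always have a common kernel vector.

**Remark 4.** The constants in (16) do not depend on the conditioning of $W$, but two other quantities do. First, the curing rates are bounded when $d$ is bounded, with a bound that involves the ratios $\bar x_j/\bar x_i$. Second, an error in measuring $y$ is multiplied by the matrix in (7). We claim no optimality for total curing effort or for measurement noise.

### C. Profile and Group Selection

*1) Selecting the profile:* The entry $D_{ii}$ is the share of a sample that concerns node $i$. The profile must give every node a sufficient share. The second condition in (13) says that $D$ almost commutes with $\bar P$. It prevents the drift of nodes with large shares from being amplified in the estimates of nodes with small shares.

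**Lemma 1.** *(a) If $\beta>0$ and $\beta(\mathcal F)<r(\mathcal F)$ for every nonempty $\mathcal F$, then some profile has $D\succeq\mathrm{diag}(\beta)$. (b) Some profile satisfies (13).*

*2) Selecting the groups:* Singletons satisfy (14), but they give $m=n$. The next lemma removes the dependence on $n$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, whenever $D\succeq I/(2\alpha)$, some partition into at most $C_0\alpha$ groups satisfies (14).*

*Proof of Lemmas 1 and 2:* See Appendix C.

Lemma 1(a) is a form of the scaling theorem of [9], [10]. The flow used for part (b) is the gradient flow of a squared moment map, as in [15]. Lemma 2 is the quantitative $R_\varepsilon$ theorem studied in [12]. We include short derivations for completeness. The design is summarized below.

> **Algorithm 1: Design of the Schedule and the Observer**
>
> 1. Minimize the function $\Phi$ in (20) with $\beta=\mathbf 1/(2\alpha)$.
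> 2. From the minimizer, follow the flow (21) until (13) holds. Set $\bar x_i=e^{u_i}$.
> 3. Partition the nodes as in Lemma 2, and choose $\ell$ by (17).
> 4. Steer the state onto $x^*$, then apply (10) and (12).

**Remark 5.** The value of $C_0$ obtained from [11] is large. However, (14) can be checked for any proposed partition, and (15) then holds with its actual $m$. Polynomial-time algorithms for the Kadison–Singer problem have recently appeared [16], [17]. We do not analyze the cost of Algorithm 1.

## IV. Case Study: Epidemic Control

This section is analytical. We first use star networks to test the sharpness of the bounds. We then consider a controller that sees the incidence one step late.

### A. The Star Network

Consider an undirected star with unit weights and $\alpha\ge2$ leaves. The profile $\bar x=\mathbf 1$ satisfies (13). Placing each leaf in its own group, and the hub in any group, gives $m=\alpha$ and $S=D$.

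**Proposition 2.** *For this network, the following hold.*

1. *If $\alpha$ is even, then $E_c=\sqrt{\alpha-1}\,\nu/\omega$.*
2. *If $\eta=9^\alpha\nu h$ and $\omega h$ is sufficiently large, then $E_\infty\le40\Psi/\lambda_\infty$.*

*Proof:* See Appendix G.

Thus the lower bound in (9) is attained. In the second case $\lambda_\infty\to\infty$ as $\alpha\to\infty$, so the logarithmic factor in (16) is needed for ultimate bounds.

### B. Disturbance Compensation Control

Suppose that only the state is measured, so $y(k)$ becomes known at time $k+1$. The observer (12) is still causal. As in [3], we compensate with the estimate:
$$h\,x_i(k)\delta_i(k)=x_i(k)-x_i^*(k+1)+h\big(L(x(k))\hat d(k)\big)_i .\tag{18}$$
Negative entries of $\hat d$ are set to zero. In (7), we take $\kappa=\kappa_0e^{-\delta_0hk}$ and replace $(I-\mathrm{diag}(x))^{-1}y$ by
$$(I-\mathrm{diag}(x))^{-1}y-W\mathrm{diag}(x-x^*)\hat d .$$

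**Proposition 3.** *Assume (13), (14) and $x(0)=x^*(0)$. Assume that $\|\Delta s(k)\|\le h\nu$ and $\|v(k)\|\le\eta$ for all $k$, and that $\|\tilde d(k)\|\le2B$ on the first block. Suppose that*
$$\epsilon:=12he^{\delta_0h}B\max_i\sum_jw_{ij}\frac{\bar x_j}{\bar x_i}\ \le\ \min\Big\{\frac a{9\sqrt\alpha},\ 1-e^{-(\delta_0-\omega)h}\Big\}.$$
*Then, under (18), we have $\delta(k)\ge0$, $|x_i(k)/x_i^*(k)-1|\le\epsilon$ and $\|\tilde d(k)\|\le2B$ for all $i$ and $k$.*

*Proof:* See Appendix H.

The condition on $\epsilon$ holds once $\nu$ and $\eta$ are scaled down by a large enough common factor. The realized decay rates then differ from (10) by $O(\epsilon/h)$, so they meet (3) only up to that amount.

## V. Conclusion

On a singular network under exact compensation, the infection rates cannot be tracked unless the baseline curing rates keep changing. When they may change, the density of the network determines the best RMS accuracy up to absolute constants. A periodic schedule and a fixed linear observer reach this accuracy. Two questions remain open: the exact position of $E_c$ within (9) for a general network, and the corresponding law when the constraint is on total curing effort and the incidence is noisy.

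## Appendix: Proofs

### A. Two Auxiliary Lemmas

Fix a nonempty $\mathcal F\subseteq\mathcal V$ and write $r=r(\mathcal F)$. We identify $\mathbb R^{\mathcal F}$ with the vectors supported on $\mathcal F$. Let $W_{\mathcal F}$ consist of the columns of $W$ in $\mathcal F$, and let the rows of $R$ be a basis of its row space.

For $u\in\mathbb R^{\mathcal F}$, put $U=\mathrm{diag}(u)$. Let $P$ be the orthogonal projection onto the row space of $Re^U$, and let $Q=I-P$. Along a closed-loop trajectory we take $u_i=\ln x_i$, interpolated linearly in discrete time. Then $|\dot u_i+\delta_0|\le\omega$, and $Pe=0$ implies $L(x)e=0$.

**Lemma 3.** *For any Lipschitz $u(t)$,*
$$\dot P=Q\dot UP+P\dot UQ.\tag{19}$$
*Along a closed-loop trajectory, $\|\dot P\|\le\omega$. If $|\mathcal F|>r$, there is also a Lipschitz matrix $V(t)$ whose columns are an orthonormal basis of $\ker P(t)$, with $V^\top\dot V=0$ and*
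$$\|\dot V\|_{\rm F}^2=\|P\dot UQ\|_{\rm F}^2\le\omega^2\min\{r,|\mathcal F|-r\}.$$

*Proof:* Put $M=Re^U$, so that $\dot M=M\dot U$. Differentiating $P=M^\top(MM^\top)^{-1}M$ gives $\dot P=\dot UP+P\dot U-2P\dot UP$, which is (19). The matrix $P\dot UQ=P(\dot U+\delta_0I)Q$ has norm at most $\omega$ and rank at most $\min\{r,|\mathcal F|-r\}$. By (19), $\dot P$ has the same norm.

Solve $\dot V=-\dot PV$ from an orthonormal basis of $\ker P(0)$. Then $\frac{d}{dt}(PV)=Q\dot PV=\dot P(PV)$, so $PV\equiv0$. Hence $\dot V=-P\dot UQV$ and $V^\top\dot V=0$. The columns therefore stay orthonormal, and $VV^\top=Q$ gives the formula for $\|\dot V\|_{\rm F}$. ∎

**Lemma 4.** *Run a strategy on the constant rates $d_0\mathbf 1$, and let $x$ be the resulting trajectory. Suppose that $L(x)e=0$ and $\|e\|\le d_0$ at all times. Suppose also that $e$ satisfies $[\dot e]_2\le\nu$ in continuous time, or (5) in discrete time. Then the worst-case error of the strategy is at least $[e]_q$. The same holds with a weight $\mathrm{diag}(\beta)^{1/2}$ on both sides.*

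*Proof:* Both $d_0\mathbf 1+e$ and $d_0\mathbf 1-e$ are admissible. By uniqueness of the closed-loop solution, they produce the same data and the same estimate. Their errors differ by $2e$, and the triangle inequality applies. ∎

### B. Proof of Proposition 1

Take $\mathcal F=\mathcal V$. Since $\dot U$ is constant, (19) gives
$$\frac d{dt}\mathrm{tr}(\dot UP)=2\|P\dot UQ\|_{\rm F}^2 .$$
The trace is bounded, so $\int_0^\infty\|\dot V\|_{\rm F}^2\,dt<\infty$. Let $e$ be $d_0$ times a column of $V$. Then $\|e\|\equiv d_0$ and $[\dot e]_2=0$, and the increments of the sampled signal tend to zero. By Lemma 4, the worst-case error is at least $d_0$, which is arbitrary. ∎

### C. Proof of Lemmas 1 and 2

Take $\mathcal F=\mathcal V$ in Appendix A and write $p_i(u)=P_{ii}$.

*Lemma 1(a).* On the orthant $u\ge0$, consider
$$\Phi(u)=\tfrac12\ln\det(Re^{2U}R^\top)-\beta^\top u,\qquad\partial_i\Phi=p_i-\beta_i.\tag{20}$$
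Choose a column basis $\mathcal B$ greedily, in decreasing order of $u_i$. It contains $r(\mathcal F_t)$ elements of each level set $\mathcal F_t=\{i:u_i>t\}$. Keeping only the term of $\mathcal B$ in the Cauchy–Binet formula, we obtain
$$\Phi(u)\ge u(\mathcal B)-\beta^\top u-c=\int_0^\infty\big(r(\mathcal F_t)-\beta(\mathcal F_t)\big)dt-c\ge c'\max_iu_i-c,$$
where $c$ and $c'>0$ do not depend on $u$. Thus $\Phi$ has a minimizer on the orthant. There $\partial_i\Phi\ge0$, that is, $p_i\ge\beta_i$.

*Lemma 1(b).* Start from the minimizer for $\beta=\mathbf 1/(2\alpha)$ and solve
$$\dot u=-p(u).\tag{21}$$
The vector field is smooth and bounded. By (19) and $p_i=\sum_jP_{ij}^2$,
$$\dot p_i=2\sum_jP_{ij}^2(p_j-p_i).$$
This is a consensus system, so $\min_ip_i\ge1/(2\alpha)$ at all times. Moreover,
$$\frac d{dt}\sum_ip_i^2=-2\sum_{i,j}P_{ij}^2(p_i-p_j)^2,$$
so the sum on the right takes arbitrarily small values. The $(i,j)$ entry of $D^{-1}P-D^{-1/2}PD^{-1/2}$ is
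$$\frac{P_{ij}(p_j-p_i)}{p_i\sqrt{p_j}\,(\sqrt{p_i}+\sqrt{p_j})},$$
which has modulus at most $2\alpha^2|P_{ij}||p_i-p_j|$. Hence (13) holds at some time.

*Lemma 2.* We use two results of [11].

- (Corollary 1.5) If $\sum_if_if_i^\top=I$ and $\|f_i\|^2\le\varepsilon$, then for every $l$ the indices can be split into $l$ parts, each with $\|\sum f_if_i^\top\|\le(l^{-1/2}+\varepsilon^{1/2})^2$.
- (Theorem 6.1) For every $\varepsilon>0$ there is $K(\varepsilon)$ such that the indices of any symmetric matrix $H$ with zero diagonal can be split into $K(\varepsilon)$ parts, each with principal submatrix of norm at most $\varepsilon\|H\|$.

The matrix $G=D^{-1/2}\bar PD^{-1/2}$ is positive semidefinite, with unit diagonal and $\|G\|\le2\alpha$. Write $G/(2\alpha)$ as the Gram matrix of vectors $f_i$. Then $\|f_i\|^2=1/(2\alpha)$ and $\sum f_if_i^\top\preceq I$. Add vectors of no larger norm to make this sum equal to $I$.

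The first result gives $\lceil2\alpha\rceil\le3\alpha$ parts, on each of which the principal submatrix $G'$ of $G$ has norm at most $4$. Thus $G'-I$ has zero diagonal and norm at most $3$. The second result with $\varepsilon=1/6$ splits each part into groups on which this norm is at most $1/2$. This is (14), with $C_0=3K(1/6)$. ∎

### D. Proof of Theorem 1

*Part 1.* By Lemma 1(a), there are $\varepsilon>0$ and a profile with $D\succeq(1+\varepsilon)^2\mathrm{diag}(\beta)$. Let $\nu_b$ be the RMS value of $\dot d$ over period $b$. By (7) and (8),
$$\zeta_j=\bar P\Sigma_jd(t_j)+\bar P\rho_j,\qquad\rho_j=\frac{2d(t_j)-d(t_j-\tau)-d(t_j+\tau)}{2a}.$$
The norm $\|\rho_j\|$ is at most $1/(2a)$ times the integral of $\|\dot d\|$ over slot $j$. The Cauchy–Schwarz inequality then gives $\frac1m\sum_j\|\rho_j\|^2\le(\tau\nu_b/a)^2$.

Since $\frac1m\sum_j\Sigma_j\bar P\Sigma_j=D$, we have, for $t$ in period $b+1$,
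$$-D^{1/2}\tilde d(t)=\frac{D^{-1/2}}m\sum_j\Sigma_j\bar P\rho_j+\frac{D^{-1/2}}m\sum_j\Sigma_j\bar P\Sigma_j\big(d(t_j)-d(t)\big).$$
By the same identity, the matrix $m^{-1/2}D^{-1/2}[\Sigma_1\bar P\ \cdots\ \Sigma_m\bar P]$ has orthonormal rows. So the first term has norm at most $\tau\nu_b/a$. The second has norm at most $2m\tau\|D^{-1/2}\|(\nu_b+\nu_{b+1})$. Therefore
$$[D^{1/2}\tilde d]_2\le\Big(\frac{\tau}{\tanh(\omega\tau)}+4m\tau\|D^{-1/2}\|\Big)\nu,$$
which is at most $(1+\varepsilon)\nu/\omega$ for small $\tau$.

*Part 2.* We prove the stronger inequality
$$\Gamma:=\beta(\mathcal F)-r\max_{i\in\mathcal F}\beta_i\ \le\ \min\{r,|\mathcal F|-r\}.\tag{22}$$
We may assume $\Gamma>0$, which forces $|\mathcal F|>r$. Fix $T>0$, run the strategy on $\nu T\mathbf 1$, and take $V$ from Lemma 3. Let $\phi(t)=\sin(\pi t/T)$. For each window $[bT,(b+1)T]$ and each column $V_l$, define the integrals over the window
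$$G_l=\int\phi^2\,\|\mathrm{diag}(\beta)^{1/2}V_l\|^2,\qquad H_l=\int\Big\|\frac d{dt}(\phi V_l)\Big\|^2=\int\big(\dot\phi^2+\phi^2\|\dot V_l\|^2\big).$$
Since $\sum_{i\in\mathcal F}\beta_i(1-P_{ii})\ge\Gamma$, we have $\sum_lG_l\ge\Gamma T/2$. Lemma 3 gives $\sum_lH_l\le\Lambda T/2$, where
$$\Lambda=\pi^2n/T^2+\omega^2\min\{r,|\mathcal F|-r\}.$$
Hence some column has $G_l/H_l\ge\Gamma/\Lambda$. On this window, put $e=\nu\sqrt{T/H_l}\,\phi V_l$.

The signal $e$ vanishes at the ends of the windows and has $[\dot e]_2=\nu$. It satisfies $\|e\|\le\nu T$ because $H_l\ge\pi^2/(2T)$. Its weighted RMS value is at least $\nu\sqrt{\Gamma/\Lambda}$. By Lemma 4, attainability implies $\Gamma\le\Lambda/\omega^2$. Letting $T\to\infty$ gives (22).

*Part 3.* Take $\beta=\beta_0\mathbf 1$. By Part 1, every $\beta_0<1/\alpha$ is attainable, which gives the upper bound. For a set attaining (6), inequality (22) reads $1/\beta_0\ge\max\{1,\alpha-1\}$. This gives the lower bound. ∎

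### E. Proof of Theorem 2

We have $\pi/(2\ell)\le\theta_g<\pi/\ell$. The logarithm in (10) therefore has modulus at most $a\theta_g/(1-a)\le2\pi a/\ell\le\omega h$, which proves (3).

On each block, the sequences $\sqrt{2/N}\,c_g$ are, up to sign, distinct members of the orthonormal discrete cosine basis [18]. They are eigenvectors of the Laplacian of the path with $N$ vertices, with eigenvalues $4\sin^2(\theta_g/2)\ge\ell^{-2}$. For a vector sequence $f$ on the block, put $f_g=\frac2N\sum_kc_g(k)f(k)$. Then
$$\sum_g\|f_g\|^2\le\frac2N\min\Big\{\sum_k\|f(k)\|^2,\ \ell^2\sum_k\|\Delta f(k)\|^2\Big\},\tag{23}$$
where the last sum is over the increments inside the block.

The matrix $S$ commutes with each $I_g$, and $(S^{-1}I_g\bar P)(S^{-1}I_g\bar P)^\top=I_gS^{-1}$. Conditions (13) and (14) give $\|S^{-1}\|\le4\alpha$. Hence
$$\Big\|S^{-1}\frac2N\sum_kC(k)\bar Pf(k)\Big\|^2=\sum_g\|S^{-1}I_g\bar Pf_g\|^2\le4\alpha\sum_g\|f_g\|^2.\tag{24}$$

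Next, let $S_j=\frac2N\sum_{k\le j}C(k)\bar PC(k)$ be a partial stack within the block. Since $0\preceq S_j\preceq S$, we have $\|D^{-1/2}S_jD^{-1/2}\|\le3/2$. Since $C(k)$ is a diagonal contraction, (13) gives
$$\|D^{-1}S_j-D^{-1/2}S_jD^{-1/2}\|\le1/10 .$$
It follows that $\|D^{-1}S_j\|\le8/5$ and $\|D^{-1}S-I\|\le3/5$. Therefore
$$\|S^{-1}S_j\|\le\|(D^{-1}S)^{-1}\|\,\|D^{-1}S_j\|\le4.\tag{25}$$

Let $k_0$ be the last instant of block $b$. Let $\nu_b$ and $\eta_b$ be the RMS values of $\Delta s/h$ and $v$ over this block. Substituting $z=\bar P(I+aC)(s+v)$ into (11) and summing by parts, we obtain
$$S^{-1}X_b-s(k_0)=-\sum_{j=bN}^{k_0-1}S^{-1}S_j\Delta s(j)+\frac{2S^{-1}}{aN}\sum_kC\bar Ps+\frac{2S^{-1}}{aN}\sum_kC\bar P(I+aC)v .$$
By (25), the first term has norm at most $4Nh\nu_b$. By (23) and (24), the second has norm at most $\sqrt{8\alpha}\,\tau\nu_b/a$, and the third at most $\frac32\sqrt{8\alpha}\,\eta_b/a$.

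For $k$ in block $b+1$, we also have $\|s(k)-s(k_0)\|\le Nh(\nu_b+\nu_{b+1})$. Thus
$$\|\tilde d(k)\|\le Nh(5\nu_b+\nu_{b+1})+\|v(k)\|+\frac{\sqrt{8\alpha}}a\Big(\tau\nu_b+\frac32\eta_b\Big).\tag{26}$$
Regarded as piecewise constant sequences, $\nu_b$ and $\eta_b$ have $[\cdot]_q$ at most $\nu$ and $\eta$. Since $Nh=2m\tau$, (15) follows. ∎

### F. Proof of Theorem 3

*Upper bound.* By Lemmas 1 and 2, Theorem 2 applies with $m\le C_0\alpha$. The choice (17) gives
$$\alpha\tau\nu\le\Psi_3+\Psi_4,\qquad\frac{\sqrt\alpha\,\eta}{\omega\tau}\le\Psi_3 .$$
Using $1/a\le2+2\pi/(\omega\tau)$ in (15), we get
$$B\le\big(24C_0+1+\sqrt8\,(7+5\pi)\big)\Psi\le(24C_0+66)\Psi .$$

*Lower bound.* Fix a strategy with worst-case error $E$ and run it on $\Psi\mathbf 1$. Let $\mathcal F$ attain (6), so that $|\mathcal F|=\alpha r$. Write $\lambda=\lambda_q$, and note that $\lambda\ge1$ because $\Psi>\nu h$. We construct signals $e$ for Lemma 4, all with $\|e\|\le\Psi$.

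Taking $s=0$ and $v(k)\in\ker P(kh)$ of norm $\eta$ gives
$$E\ge\eta.\tag{27}$$
The other constructions use windows of $N\ge2$ steps and the envelope $\phi(k)=\sin(\pi k/N)$. It vanishes at the ends of each window and satisfies $|\Delta\phi|\le\pi/N$ and $[\phi]_q\ge1/\sqrt2$. In each window we choose a new unit vector $\xi$.

*Step 1: the term $\Psi_4$.* Take $N=\lceil\alpha\rceil$. The $N-1$ interior samples of a window impose at most $(N-1)r<|\mathcal F|$ linear conditions. So they have a common unit kernel vector $\xi$. The signal $e=s=(\Psi_4/\pi)\phi\xi$ satisfies (5), and hence $E\ge\Psi_4/5$.

Now let $i\in\{1,2,3\}$. If $\Psi_i<2\nu h$, Step 1 already gives $E\ge\Psi_i/10$. Otherwise, put
$$N=\Big\lfloor\frac{\Psi_i}{\nu h}\Big\rfloor,\qquad T=Nh,\qquad A=\frac{\Psi_i}{10\lambda}.$$
Then $\Psi_i/(2\nu)\le T\le\Psi_i/\nu$, and $A|\Delta\phi|/h\le0.63\,\nu$.

*Step 2: choosing a direction.* Let $M_1,\dots,M_N$ be matrices with $n'$ columns and $\|M_k\|_{\rm F}^2\le n'\mu^2$. We claim that, for some unit vector $\xi$, the RMS value ($q=2$) or the maximum ($q=\infty$) of $\|M_k\xi\|$ is at most $\lambda\mu$.

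Let $\xi=\sigma/\sqrt{n'}$, where $\sigma$ has independent uniform signs. Then $\mathbb E\|M_k\xi\|^2\le\mu^2$, which settles $q=2$. For a unit vector $w$, the bound $\mathbb Ee^{tw^\top\sigma}\le e^{t^2/2}$, averaged over a Gaussian $t$ of variance $1/2$, gives $\mathbb Ee^{(w^\top\sigma)^2/4}\le\sqrt2$. Jensen's inequality over the rows of $M_k$ yields
$$\mathbb E\sum_k\exp\frac{\|M_k\xi\|^2}{4\mu^2}\le\sqrt2N.$$
Since $N\le\Psi/(\nu h)$, this settles $q=\infty$.

*Step 3: the term $\Psi_1$.* Take $V$ from Lemma 3 and $M_k=(V(kh+h)-V(kh))/h$. These matrices have $|\mathcal F|-r$ columns. Since $\min\{1,1/(\alpha-1)\}\le2/\alpha$, Step 2 applies with $\mu=\omega\sqrt{2/\alpha}$. The signal $e(k)=s(k)=A\phi(k)V(kh)\xi$ has
$$[\Delta s/h]_q\le0.63\,\nu+A\lambda\mu\le\nu .$$
Thus $E\ge A/\sqrt2\ge\Psi_1/(15\lambda)$.

*Step 4: the terms $\Psi_2$ and $\Psi_3$.* We let the fluctuation hide the visible part of the trend:
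$$s=A\phi\xi,\qquad v=-Ps,\qquad e=Qs .$$
If $[v]_q\le\eta$, then Lemma 4 gives $E\ge A/\sqrt2-\eta$. Adding (27), we obtain $E\ge A/\sqrt8\ge\Psi_i/(30\lambda)$. It remains to choose $\xi$ so that $[v]_q\le\eta$.

For $i=2$, apply Step 2 to $M_k=P(kh)$. Here $\|M_k\|_{\rm F}^2=r$, so $\mu=\alpha^{-1/2}$ and $[v]_q\le A\lambda\mu=\eta/10$.

For $i=3$ and $\alpha\ge2$, divide the window into $J=\lfloor\alpha/2\rfloor\ge\alpha/4$ equal intervals. The kernels of $P(t)$ at their midpoints intersect in a subspace of dimension $n'\ge|\mathcal F|/2$. Let the columns of $Y$ be an orthonormal basis of this subspace, and put $M_k=P(kh)Y$. Every instant of the window is within $T/(2J)$ of a midpoint, and $\|\dot P\|\le\omega$. Hence $\|M_k\|\le2\omega T/\alpha$. As $M_k$ has rank at most $r$,
$$\|M_k\|_{\rm F}^2\le\frac{4r\omega^2T^2}{\alpha^2}\le n'\,\frac{8\omega^2T^2}{\alpha^3}.$$
Step 2 gives a unit vector $\xi$ in the range of $Y$ with
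$$[v]_q\le A\lambda\frac{\sqrt8\,\omega T}{\alpha^{3/2}}\le\frac{\sqrt8}{10}\,\frac{\omega\Psi_3^2}{\nu\alpha^{3/2}}=\frac{\sqrt8}{10}\,\eta .$$

Finally, if $\alpha<2$, then $\Psi_3\le2^{1/4}\max\{\Psi_1,\sqrt2\eta\}$. In this case $E\ge\Psi_3/(30\lambda)$ follows from Step 3 and (27). ∎

### G. Proof of Proposition 2

The rate of the hub can be read from the incidence of any leaf, so we restrict all vectors to the leaves.

*Part 1.* For $\bar x=\mathbf 1$, we have $\bar P=\mathbf 1\mathbf 1^\top/\alpha$. Run the schedule of Sec. III-A through all sign vectors with zero sum. By symmetry and a comparison of traces,
$$\frac1m\sum_j\Sigma_j\bar P\Sigma_j=\frac{I-\bar P}{\alpha-1}.$$
Let $z_{\rm end}$ be the sample at the end of the period, which equals $\bar Pd$ at that instant. Use the estimate
$$\hat d=z_{\rm end}+\frac{\alpha-1}m\sum_j\Sigma_j\zeta_j .$$
It is exact for constant $d$. The matrix $(\alpha-1)m^{-1/2}[\Sigma_1\bar P\ \cdots\ \Sigma_m\bar P]$ has norm $\sqrt{\alpha-1}$. The argument of Appendix D therefore gives $[\tilde d]_2\le\sqrt{\alpha-1}\,\tau\nu/a+O(\tau)$. Let $\tau\to0$ and compare with (9).

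*Part 2.* The incidence of the hub reveals $w^\top d$, where $w$ is the normalized vector of leaf states. Take a maximal $1/4$-separated set of unit vectors with positive entries. It has at most $9^\alpha$ elements. For large $\omega h$, a schedule satisfying (3) visits them cyclically, one per step.

For any vector $f$, its positive or its negative part has norm at least $\|f\|/\sqrt2$. So some visited $w$ has
$$|w^\top f|\ge(1/\sqrt2-1/4)\|f\|\ge0.45\|f\|.$$
Let $\hat d(k)$ minimize the largest absolute residual over the last cycle. The residuals of $s(k)$ are at most $\eta+9^\alpha\nu h+o(1)=2\eta+o(1)$. Hence $0.45\|\hat d(k)-s(k)\|\le4\eta+o(1)$, and $E_\infty\le10\eta$. For $\omega h\ge1$, we have $\Psi=\sqrt\alpha\,\eta$ and $\lambda_\infty\le4\sqrt\alpha$, which gives the claim. ∎

### H. Proof of Proposition 3

Write $x_i=(1+\varepsilon_i)x_i^*$. By (18),
$$x(k+1)=x^*(k+1)+hL(x(k))\tilde d(k).$$
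The modified sample is
$$z=\bar P(I+aC)\big(d+\mathrm{diag}(\varepsilon)\tilde d\big).$$
We argue by induction. Suppose that $x\in(0,1)^n$, $|\varepsilon_i|\le\epsilon$ and $\|\tilde d\|\le2B$ up to time $k$.

Since $x_j(k)/x_i^*(k+1)\le6e^{\delta_0h}\bar x_j/\bar x_i$, the first identity gives $|\varepsilon_i(k+1)|\le\epsilon$. By (3) and the bound on $\epsilon$, we have $x_i^*(k+1)\le(1-\epsilon)x_i^*(k)\le x_i(k)$. Hence $\delta(k)\ge0$ and $x(k+1)\in(0,1)^n$.

By the second identity, the observer sees an additional fluctuation of norm at most $2\epsilon B$. Setting negative entries of $\hat d$ to zero does not increase the error. If $k+1$ lies beyond the first block, (26) therefore gives
$$\|\tilde d(k+1)\|\le B+\frac{3\sqrt{8\alpha}}{a}\,\epsilon B\le2B .$$
On the first block this bound is assumed. ∎
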